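# White Inputs and Long Impulse Response Estimation from Rest

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a linear time-invariant (LTI) system that starts at rest, $N$ noisy outputs give a least square estimate of $m$ impulse response taps for every $m\le N$. This paper determines the cost of letting $m$ approach $N$. The input is white: its samples are independent and identically distributed (i.i.d.), with zero mean and unit variance, and are either Gaussian or bounded and never zero. Let $k=N-m$ grow with $k=o(N/\log N)$. We show that, almost surely, the noise variance is multiplied by $\exp((1+o(1))N/k)$ in the mean parameter error, while the worst-case effect of the last $k$ taps on the reconstruction error is $\exp(-(1+o(1))N/k)$. Consequently, when the signal-to-noise ratio (SNR) satisfies $\log N\ll\log\mathrm{SNR}\ll N$, the order that minimizes the mean reconstruction error stays at least $(1-o(1))N/\log\mathrm{SNR}$ below $N$ for every system, and this is sharp. For $N$ i.i.d. Gaussian taps and $1\ll\log\mathrm{SNR}\ll N$, even the best estimator has relative error $(1+o(1))/\log\mathrm{SNR}$. The loss is caused by the input. Among inputs bounded by one, the smallest noise gain is of order $m/(k+1)$, and a periodic binary input attains it.**

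***Index Terms*—Input design, least square estimate, order selection, random Toeplitz matrices.**

## I. Introduction

Beheshti and Dahleh [3] select the length of an impulse response estimate by comparing bounds on the reconstruction error. Their system starts at rest, their simulations use a Bernoulli input, and their competing orders may run up to the data length $N$. They pass from the reconstruction error to the parameter error through the smallest singular value of the input's Toeplitz matrix, and they observe that the least noisy order rises with the SNR. This leads to the question considered here: how close to $N$ can the order usefully get?

Counting equations suggests that a few spare samples should suffice. For a regression matrix with independent Gaussian entries and $k=N-m\ge2$ spare rows, the mean noise gain is $m/(k-1)$. We show that for a white input applied from rest, the same ratio appears in the exponent. With $k\approx\sqrt N$, for instance, the gain is $\exp((1+o(1))\sqrt N)$, although a periodic binary input achieves $O(\sqrt N)$.

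Existing analyses address other regimes. Least square estimation with a white input is well behaved when $N$ exceeds a sufficiently large multiple of $m\log m$ [6]. For full Gaussian Toeplitz matrices of proportional dimensions, the normalized smallest singular value tends to zero [11]. For a fixed filter, each nonminimum-phase zero produces an exponentially small singular value of the truncated convolution matrix [8], [5]. Random banded Toeplitz matrices are examined through their zeros in [10]. In those three works the symbol is fixed and has finitely many relevant zeros. In our problem the number of relevant zeros grows, and they approach the unit circle.

Triangular matrices with independent entries have a limiting squared singular value distribution whose mass on $[0,x]$ is asymptotic to $1/\log(1/x)$ as $x\to0$ [7], [4]. For triangular Hankel matrices, which are our square matrices with the columns reversed, a limiting distribution exists and has unbounded support [2]. Theorem 2 shows that the same logarithmic law holds near zero for a white input, although only $N$ independent variables are present. It also locates the $k$th smallest singular value on the exponential scale whenever $1\ll k\ll N$. The least square problem needs more than this, because the $k$ discarded directions are dictated by the order of the taps. We handle it by comparing the Poisson inequalities on two nearby circles.

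Sections II and III give the setting and notations. Section IV relates the zeros of an arbitrary input to the singular values, and Section V describes a white input near the unit circle. Section VI contains the main theorem, and Section VII applies it to order selection. Section VIII treats the choice of the input, and Section IX concludes.

## II. Preliminaries

The system is causal, real, and initially at rest. With time indexed from zero, the data are

$$y=T\theta^*+w,\qquad T=(u_{i-j})_{0\le i,j<N},\tag{1}$$

where $u_n=0$ for $n<0$ and $w$ is white Gaussian noise of variance $\sigma^2$, independent of the input. The vector $\theta^*\in\mathbb R^N$ holds the first $N$ taps. Later taps do not affect the data.

We assume $u_0\ne0$ and $\limsup|u_n|^{1/n}\le1$, and write

$$U(z)=\sum_{n\ge0}u_nz^n,\qquad \mathcal E_l=u_0^2+\dots+u_l^2 .$$

Vectors are identified with polynomials, so $T\theta$ consists of the first $N$ coefficients of $U\theta$. Zeros are counted with multiplicity, and logarithms are natural.

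The input is called *white* if the $u_n$ are i.i.d. with zero mean and unit variance, and are either Gaussian or bounded with no atom at zero. The Bernoulli input is an example. By the strong law of large numbers, a white input almost surely satisfies

$$\mathcal E_l\le2l\quad\text{for all large }l.\tag{2}$$

The letters $C,c$ denote positive deterministic constants. They may depend on the input distribution and on fixed parameters such as $\epsilon$, but not on $k$ or $N$.

## III. Notations and Problem Formulation

### A. Errors in the Subspace of Order $m$

Let $A_m$ consist of the first $m$ columns of $T$, and let $G_m$ be the orthogonal projection onto the complement of their span. Let $\hat\theta_m$ be the least square estimate of order $m$, padded with zeros. Averaging over the noise only, we have

$$\textbf{Parameter error:}\quad \mathrm E_w\|\hat\theta_m-\theta^*\|^2=\sigma^2\operatorname{tr}(A_m^TA_m)^{-1}+\|\mathrm E_w\hat\theta_m-\theta^*\|^2,$$

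$$\textbf{Reconstruction error:}\quad Z_m=\frac1N\mathrm E_w\|T(\hat\theta_m-\theta^*)\|^2=\frac mN\sigma^2+\frac1N\|G_mT\theta^*\|^2 .$$

The bias term of the parameter error vanishes if the true order is at most $m$. The two quantities to be determined are

$$\textbf{Noise gain:}\quad J_{N,m}=\operatorname{tr}(A_m^TA_m)^{-1},$$

$$\textbf{Worst-case unmodeled effect:}\quad B_{N,m}=\max_{\|\theta^*\|=1}\frac1N\|G_mT\theta^*\|^2 .$$

Let $s_1\le\dots\le s_N$ be the singular values of $T$. By interlacing and the min-max principle, $J_{N,m}$ increases with $m$, and

$$J_{N,N-k}\ge\sum_{i>k}s_i^{-2},\qquad B_{N,N-k}\ge s_k^2/N.\tag{3}$$

### B. The Input at Scale $k$

For $\zeta=x+\mathrm it$ with $t>0$, set

$$F(\zeta)=k^{-1/2}U(e^{\mathrm i\zeta/k}),\qquad \ell_t(x)=\log|F(x+\mathrm it)| .$$

These functions have period $2\pi k$, and $\langle\cdot\rangle$ denotes the mean over a period. The number of zeros of $U$ in $|z|\le e^{-t/k}$ is $n_k(t)$.

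The operator $P_\nu$ is convolution with $p_\nu(x)=\nu/(\pi(\nu^2+x^2))$. It satisfies $P_\nu P_{\nu'}=P_{\nu+\nu'}$. On periodic functions it is the Poisson integral between two circles whose radii have ratio $e^{-\nu/k}$.

## IV. Zeros of the Input and Small Singular Values

The first lemma turns zeros into small singular values. The second limits how many small singular values there can be. Both hold for every input.

*Lemma 1:* Let $z_1,\dots,z_n$ be some of the zeros of $U$ in $|z|<r<1$, and let

$$b(z)=\prod_{a=1}^n\frac{z-z_a}{1-\bar z_az},\qquad\beta=\min_{|z|=r}|b(z)|.$$

If $r^{2N}\le\beta^2/2$, then $n\le N$, and for every integer $0\le q<n$,

$$s_{n-q}^2\le\frac{2}{\beta^2(q+1)}\sum_{l\ge N}r^{2l}\mathcal E_l .$$

*Proof:* In Appendix A. □

*Lemma 2:* Let $t,\delta,\tau>0$ and $r=e^{-t/k}$. The number of indices $i$ with $s_i^2<\delta k\,r^{2N}e^{-\tau}$ is at most

$$n_k(t)+\frac N\tau\big\langle\log(1+\delta e^{-2\ell_t})\big\rangle+\frac1{2\delta k\tau}\sum_{l\ge1}l\,u_l^2r^{2l}.$$

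*Proof:* In Appendix B. □

The next result is the least square counterpart of the fixed-filter results in [8], [5]. It says that each spare sample removes the effect of one zero.

*Theorem 1:* Fix $k\ge0$. Let $\rho$ be the $(k+1)$th smallest modulus of a zero of $U$ in the open unit disk, with $\rho=1$ if there are at most $k$ such zeros. Then

$$\lim_{N\to\infty}\frac1N\log J_{N,N-k}=2\log(1/\rho).$$

*Proof:* Take $r<\rho$, and let $p$ be the monic polynomial whose zeros are those of $U$ in $|z|\le r$. Its degree is at most $k$. If $\deg\theta<N-k$, then $\deg p\theta<N$, so $p\theta$ consists of the first $N$ coefficients of $(p/U)\cdot T\theta$. Parseval's identity on $|z|=r$ gives

$$\min_{|z|=1}|p|\;\|\theta\|\le r^{-N}\max_{|z|=r}|p/U|\;\|T\theta\| .$$

Letting $r\uparrow\rho$ gives the upper bound.

If $\rho<1$, the lower bound follows from (3) and Lemma 1 with $n=k+1$, $q=0$, and $r\downarrow\rho$. If $\rho=1$, it follows from $J_{N,N-k}\ge1/\mathcal E_N$. □

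## V. Structure of a White Input Near the Unit Circle

A white input has about $k$ zeros within radius $e^{-1/(2k)}$, so Theorem 1 suggests a gain of $e^{N/k}$. However, the constants in its proof depend on $k$ without control. To let $k$ grow, we need estimates that hold at all frequencies simultaneously.

Fix $Y\ge2$ and define the cells

$$\mathcal C_j=\{x+\mathrm it:\ \pi j\le x\le\pi(j+1),\ 1/4\le t\le Y\}.$$

Let $\mu(t)=-\frac12\log(2t)-\gamma/2$, where $\gamma$ is Euler's constant. This is the mean log-modulus of a circular complex Gaussian variable of variance $1/(2t)$.

*Lemma 3:* Let the input be white. There is a constant $C$, depending only on $Y$ and the input distribution, for which the following hold almost surely.

1. For all large $k$, there are numbers $L_j\ge1$ with $\sum_{j=1}^{2k}L_j^{3/2}\le Ck$ such that $\mathcal C_j$ contains at most $CL_j$ zeros of $F$.
2. For all large $k$, all $t\in[1/4,Y]$, and all $\nu\ge1$,
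$$\big\|P_\nu|\ell_t|^{3/2}\big\|_\infty\le C\Big(1+\frac{\log k}{\nu}\Big)^{3/4}.$$
In particular, $\langle|\ell_t|^{3/2}\rangle\le C$.
3. For fixed $t\in[1/4,Y]$ and $\eta>0$, there is a deterministic $K\ge1$ such that, for all large $k$,
$$\|P_\nu\ell_t-\mu(t)\|_\infty\le\eta\qquad\text{whenever }\nu\ge K\log k.$$
4. For every fixed $t>1/4$, $\ n_k(t)/k\to1/(2t)$.

*Proof:* In Appendix C. □

For complex Gaussian coefficients, part 4 is known [12]. Counting zeros by Jensen's formula and concentration of the logarithmic integral is also the route taken in [14].

The next lemma is the main tool. It bounds a polynomial that nearly solves a convolution equation, provided that its degree is on the appropriate side of the zero count.

*Lemma 4:* Let the input be white and fix $0<\epsilon<1/2$. There is a constant $C$ such that, almost surely, the following holds for all large $k$. Let $\phi$ be a polynomial of degree at most $d$, and let $\psi$ be analytic in the unit disk and divisible by $z^{d'}$. Suppose that, for some $\omega>0$, one of the following holds on both circles $|z|=e^{-t_1/k}$ and $|z|=e^{-t_2/k}$:

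- Case $(+)$: $\ t_1=\frac12$, $\ t_2=\frac{1+\epsilon}2$, $\ d'-d=k$, and $|k^{-1/2}U\phi-\psi|\le\omega$.
- Case $(-)$: $\ t_1=\frac{1-\epsilon}2$, $\ t_2=\frac12$, $\ d'-d=-k$, and $|k^{-1/2}U\psi-\phi|\le\omega$.

Then

$$\|\phi\|\le\omega\,k^C\exp\Big(\frac{d\,t_1+d'(t_2-t_1)}k\Big).$$

*Proof:* In Appendix D. □

## VI. Bounds on the Parameter and Reconstruction Errors

*Theorem 2:* Let the input be white and let $0<\epsilon<1$. There is a constant $C$ such that, almost surely, for all sufficiently large $k$ and all $N\ge Ck$,

$$e^{-(1+\epsilon)N/k}\le s_k^2/N\le e^{-(1-\epsilon)N/k},\tag{4}$$

$$e^{(1-\epsilon)N/k}\le J_{N,N-k}\le k^Ce^{(1+\epsilon)N/k},\tag{5}$$

$$e^{-(1+\epsilon)N/k}\le B_{N,N-k}\le k^Ce^{-(1-\epsilon)N/k}.\tag{6}$$

*Proof:* It suffices to take $\epsilon<1/2$ and prove the bounds with $3\epsilon$ in place of $\epsilon$. Constants and fixed powers of $N/k$ are at most $e^{\epsilon N/k}$ once $N/k$ is large, and we absorb them in this way. Put $m=N-k$ and $Y=4/\epsilon$.

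*Upper bound in (4) and lower bound in (5).* Let $r=e^{-(1-\epsilon)/(2k)}$ and $t'=(1-\epsilon/2)/2$. By Lemma 3, for large $k$, one period of $F$ contains at least $(1+3\epsilon/8)k$ zeros with $t'\le\operatorname{Im}\zeta\le Y$.

Discard the zeros in cells with $L_j>\lambda$. Their number is at most

$$C\sum_{L_j>\lambda}L_j\le Ck\lambda^{-1/2},$$

which is at most $\epsilon k/8$ for a suitable constant $\lambda$. There remain $n\ge(1+\epsilon/4)k$ zeros $z_a$ of $U$, with at most $C\lambda$ in each cell.

Let $b_a$ be the factor of $b$ that belongs to $z_a$. For $|z|=r$, let $x_a$ be $k$ times the angular distance between $z$ and $z_a$. Then

$$|b_a(z)|\ge\frac{r-|z_a|}{1-r|z_a|}\ge c,\qquad 1-|b_a(z)|^2=\frac{(1-r^2)(1-|z_a|^2)}{|1-\bar z_az|^2}\le\frac C{1+x_a^2}.$$

Hence $\log(1/|b_a(z)|)\le C/(1+x_a^2)$. Summing over the cells gives $\beta\ge c$.

By (2), $\sum_{l\ge N}r^{2l}\mathcal E_l\le CkNr^{2N}$. Lemma 1 with $q=\lfloor\epsilon k/8\rfloor$ therefore gives

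$$s_i^2\le CNe^{-(1-\epsilon)N/k}\qquad\text{for all }i\le(1+\epsilon/8)k.$$

This proves the upper bound in (4). By (3), it also gives $J_{N,m}\ge c\,(k/N)\,e^{(1-\epsilon)N/k}$.

*Lower bounds in (4) and (6).* Apply Lemma 2 with $t=(1+\epsilon)/2$ and $\tau=\epsilon N/k$. For large $k$ we have $n_k(t)\le(1-\epsilon/2)k$, and (2) gives $\sum_l l\,u_l^2r^{2l}\le Ck^2$. For $\delta\le1\le\lambda$, splitting at $\ell_t=-\lambda$ gives

$$\big\langle\log(1+\delta e^{-2\ell_t})\big\rangle\le\delta e^{2\lambda}+3\lambda^{-1/2}\langle|\ell_t|^{3/2}\rangle .$$

By Lemma 3, we can fix $\lambda$ and then $\delta$ so that the right side is at most $\epsilon^2/8$. The count in Lemma 2 is then at most

$$(1-\epsilon/2)k+\epsilon k/8+Ck^2/N,$$

which is less than $k$ when $N/k$ is large. Thus $s_k^2\ge\delta k\,e^{-(1+2\epsilon)N/k}$. The lower bound in (6) follows from (3).

*Upper bound in (5).* Let $\deg\theta<m$ and $\|T\theta\|\le1$. Set

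$$\phi=\theta,\qquad\psi=k^{-1/2}(U\theta-T\theta),$$

so that $z^N$ divides $\psi$. By the Cauchy–Schwarz inequality, $|(T\theta)(z)|\le\sqrt{2k}$ for $|z|\le e^{-1/(2k)}$. Case $(+)$ of Lemma 4 applies with $d=m$, $d'=N$, and $\omega=\sqrt2$. It gives $\|\theta\|\le\sqrt2\,k^Ce^{(1+\epsilon)N/(2k)}$. Therefore

$$J_{N,m}\le2Nk^{2C}e^{(1+\epsilon)N/k}.$$

Writing $N=k\cdot(N/k)$ completes this bound.

*Upper bound in (6).* We have $NB_{N,m}=\max\|T^Tf\|^2$, where $f$ ranges over unit vectors with $A_m^Tf=0$. For such an $f$, let $\psi(z)=\sum_{l<N}f_{N-1-l}z^l$.

For $0\le a<N$, the coefficient of $z^{N-1-a}$ in $U\psi$ is $(T^Tf)_a$, which vanishes for $a<m$. Hence $U\psi$ is the sum of a polynomial $p$, with $\deg p<k$ and $\|p\|=\|T^Tf\|$, and a tail starting at $z^N$. The $l$th coefficient of the tail is at most $\mathcal E_l^{1/2}$ in modulus.

By (2), case $(-)$ of Lemma 4 applies to $\phi=k^{-1/2}p$ with $d=k$, $d'=0$, and

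$$\omega=C\sqrt{kN}\,e^{-(1-\epsilon)N/(2k)}.$$

It gives $\|p\|^2\le Nk^Ce^{-(1-\epsilon)N/k}$, with a larger $C$. □

## VII. Consequences for Order Selection

In this section the input is white, $N\to\infty$, and all statements hold almost surely.

### A. Parameter Error

*Corollary 1:* If $k\to\infty$ and $k=o(N/\log N)$, then

$$J_{N,N-k}=e^{(1+o(1))N/k},\qquad B_{N,N-k}=e^{-(1+o(1))N/k}.$$

For an arbitrary sequence $0\le k=k(N)<N$, the gain $J_{N,N-k}$ is bounded by a power of $N$ if and only if $\liminf k\log N/N>0$.

*Proof:* The first statement follows from (5) and (6), since $\log k=o(N/k)$.

The second uses the monotonicity of $J$. If $k\ge cN/\log N$, apply (5) with $\lfloor cN/\log N\rfloor$ in place of $k$. If $k\log N/N\to0$ along a subsequence, apply it with $\max(k,\lfloor\sqrt N\rfloor)$. □

For a system of order at most $m=N-k$, the reconstruction error $Z_m$ is at most $\sigma^2$. In the range $1\ll k\ll N/\log N$, its mean parameter error is nevertheless $\sigma^2e^{(1+o(1))N/k}$.

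The bound [3, (24)] converts one error into the other with the factor $N/\lambda_{\min}(A_m^TA_m)$. This factor lies between $J_{N,m}$ and $NJ_{N,m}$. It is therefore exponentially large in this range, and its exponent cannot be improved.

### B. The Least Noisy Order

Normalize $\|\theta^*\|=1$ and write $\mathrm{SNR}=\sigma^{-2}=e^S$. Let $m^*(\theta^*)$ be any minimizer of $Z_m$ over $1\le m\le N$.

*Corollary 2:* If $S/\log N\to\infty$ and $S/N\to0$, then

$$\max_{\|\theta^*\|=1}m^*(\theta^*)=N-(1+o(1))\frac N{\log\mathrm{SNR}}.$$

*Proof:* Fix $0<\eta<1$ and let $k_\pm=\lfloor(1\pm\eta)N/S\rfloor$. By Corollary 1, for large $N$,

$$NB_{N,N-k_-}<\sigma^2<B_{N,N-k_+}.$$

The first inequality shows that, for every $\theta^*$ and every $m>N-k_-$,

$$NZ_m\ge(N-k_-+1)\sigma^2>NZ_{N-k_-}.$$

Hence $m^*\le N-k_-$.

Now take a $\theta^*$ that attains $B_{N,N-k_+}$. Every $m\le N-k_+$ has $Z_m\ge B_{N,N-k_+}>\sigma^2=Z_N$, so $m^*>N-k_+$ for this system. □

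In this range, halving the number of taps that lie beyond the largest least noisy order requires squaring the SNR.

### C. Arbitrary Estimators

Regularization cannot recover what the data do not contain. Let $\theta^*\sim\mathcal N(0,I/N)$ be independent of the input and noise, so that its mean energy is one. Again let $\mathrm{SNR}=\sigma^{-2}=e^S$.

*Corollary 3:* If $S\to\infty$ and $S/N\to0$, then the smallest mean-square parameter error over all estimators, given the input, is $(1+o(1))/\log\mathrm{SNR}$.

*Proof:* The smallest error is the posterior variance

$$\frac1N\sum_{i=1}^N\frac1{1+e^Ss_i^2/N}.\tag{7}$$

With $k_\pm$ as above, (4) gives a $c>0$ such that $e^Ss_i^2/N\le e^{-cS}$ for $i\le k_-$ and $e^Ss_i^2/N\ge e^{cS}$ for $i\ge k_+$. Thus (7) lies between $(1-o(1))k_-/N$ and $k_+/N+e^{-cS}$. Let $\eta\to0$. □

## VIII. Choice of the Input

The exponential growth comes from the zeros of the input, and a designed input can avoid them.

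*Theorem 3:* Let $1\le m\le N$ and $k=N-m$. Every input with $|u_n|\le1$ satisfies

$$J_{N,m}\ge\frac m{e(k+1)}.$$

Conversely, there are an absolute constant $C_0$ and a $\pm1$ input of period at most $k+1$ for which

$$J_{N,m}\le C_0\frac m{k+1}.$$

*Proof:* For $0<r<1$, let $A^{(r)}$ be obtained from $A_m$ by replacing $u_n$ with $r^nu_n$. An $m\times m$ minor with row set $I$ is thereby multiplied by $r$ to the power $\sum_{i\in I}i-\binom m2$, which is at most $mk$. The Cauchy–Binet formula and Hadamard's inequality give

$$\det(A_m^TA_m)\le r^{-2mk}\det\big(A^{(r)T}A^{(r)}\big)\le\big(r^{2k}(1-r^2)\big)^{-m}.$$

Take $r^2=k/(k+1)$, or let $r\to0$ if $k=0$. Then $\det(A_m^TA_m)^{1/m}\le e(k+1)$. The arithmetic-geometric mean inequality gives the lower bound.

For the upper bound, let the input repeat a word $W(z)$ of length $l\le k+1$, so that $(1-z^l)U=W$. If $\deg\theta<m$, then $\deg W\theta<N$. Hence $W\theta$ consists of the first $N$ coefficients of $(1-z^l)\cdot T\theta$, and

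$$\min_{|z|=1}|W|\;\|\theta\|\le2\|T\theta\|,\qquad J_{N,m}\le\frac{4m}{\min_{|z|=1}|W|^2}.$$

For $k\le1$, take $W=1$. For $k\ge2$, the theorem of [1] supplies a $\pm1$ polynomial $W$ of degree $k$ with $|W|\ge c\sqrt k$ on the unit circle, where $c$ is absolute. □

When $k+1<m$, this input is not persistently exciting of order $m$ in steady state. Its start-up transient provides the missing information.

The periodic input also improves on Corollary 3. By (3), the error (7) is at most $k/N+\sigma^2J_{N,N-k}$. For $\sigma<1$, the input of Theorem 3 with $k=\lfloor N\sigma\rfloor$ makes this at most $(1+C_0)\,\mathrm{SNR}^{-1/2}$, compared with $1/\log\mathrm{SNR}$ for a white input.

## IX. Conclusion

For a system at rest with a white input, the ratio $N/(N-m)$ is the exponent of both the noise gain and the visibility of the last taps, whenever $1\ll N-m\ll N/\log N$. This determines the largest least noisy order in the high-SNR range of Corollary 2. The singular value law (4) holds on the wider range $1\ll k\ll N$ and limits every estimator in the setting of Corollary 3. A periodic binary input reduces the noise gain to its smallest possible order among inputs bounded by one.

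When $N-m$ is of order $N/\log N$ or larger, the factor $k^C$ in (5) and (6) is no longer negligible. We have not determined the exponents of $J_{N,m}$ and $B_{N,m}$ in that range.

## Appendix A
## Proof of Lemma 1

Let $\mathcal K$ be the $n$-dimensional space of functions $f=p/\prod_a(1-\bar z_az)$ with $\deg p<n$. Write $f=\sum_lf_lz^l$ and $\|f\|^2=\sum_l|f_l|^2$.

We have $f=bg$, where $g=p/\prod_a(z-z_a)$ is analytic outside the unit disk, vanishes at infinity, and has $|g|=|f|$ on the unit circle. Thus the mean of $|g|^2$ on $|z|=1/r$ is at most $\|f\|^2$. On that circle, $|b(z)|=1/|b(1/\bar z)|\le1/\beta$. Therefore

$$\sum_l|f_l|^2r^{-2l}\le\beta^{-2}\|f\|^2.\tag{8}$$

In particular, the truncation $f'=(\bar f_0,\dots,\bar f_{N-1})$ satisfies $\|f'\|^2\ge\|f\|^2/2$. Truncation is therefore injective, and $n\le N$.

The space $\mathcal K$ is spanned by the kernels that evaluate a power series at the points $z_a$, together with its derivatives at repeated points. Applying these functionals to $z^jU$ gives $\sum_l\bar f_lu_{l-j}=0$ for every $j\ge0$. Hence

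$$T^Tf'=-H\,(\bar f_lr^{-l})_{l\ge N},\qquad H=(r^lu_{l-j})_{0\le j<N,\ l\ge N}.$$

The squared Hilbert–Schmidt norm of $H$ is at most $\Sigma=\sum_{l\ge N}r^{2l}\mathcal E_l$. On the orthogonal complement of its $q$ leading right singular vectors, $H$ has squared norm at most $\Sigma/(q+1)$.

By (8), the vectors $f'$ therefore contain a subspace of dimension at least $n-q$ on which

$$\|T^Tf'\|^2\le\frac{2\Sigma}{\beta^2(q+1)}\|f'\|^2.$$

The min-max principle completes the proof.

## Appendix B
## Proof of Lemma 2

For a power series $g$, let $T(g)$ be its $N\times N$ lower triangular Toeplitz matrix. Let $f(z)=k^{-1/2}U(rz)$. Since $f$ is analytic across the unit circle, $f=bO$, where $b$ is a Blaschke product of degree $n\le n_k(t)$ and $O$ is outer. Then $T(f)=T(b)T(O)$.

The matrix $I-T(b)T(b)^*$ is a compression of the projection onto the $n$-dimensional space $H^2\ominus bH^2$. Thus $T(b)$ is isometric on a subspace of codimension at most $n$.

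We use the strong Szegő theorem in the following form [13, Chs. 2 and 6]. For a smooth positive function $g$ on the circle, let $L=\log g$, and let $\Gamma_N(g)$ be its $N\times N$ Hermitian Toeplitz matrix. Then $e^{-N\hat L_0}\det\Gamma_N(g)$ is nondecreasing in $N$, with limit $\exp\sum_{l\ge1}l|\hat L_l|^2$.

Take $g=|f|^2+\delta$. The map $v\mapsto\log(|v|^2+\delta)$ is $\delta^{-1/2}$-Lipschitz on $\mathbb C$. For any smooth $\varphi$, the sum $\sum_{l\in\mathbb Z}|l||\hat\varphi_l|^2$ equals the mean of $|\varphi(z)-\varphi(z')|^2/|z-z'|^2$ over two copies of the circle. It follows that

$$\sum_{l\ge1}l|\hat L_l|^2\le\frac1{2\delta k}\sum_ll\,u_l^2r^{2l}.$$

Moreover,

$$T(O)^*T(O)+\delta I\le\Gamma_N(g),\qquad|\det T(O)|^2=|O(0)|^{2N}=e^{2N\langle\ell_t\rangle}.$$

The singular values $\tilde s_i$ of $T(O)$ therefore satisfy

$$\sum_i\log(1+\delta/\tilde s_i^2)\le N\big\langle\log(1+\delta e^{-2\ell_t})\big\rangle+\frac1{2\delta k}\sum_ll\,u_l^2r^{2l}.$$

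The number $q$ of indices with $\tilde s_i^2<\delta e^{-\tau}$ is at most the right side divided by $\tau$. Hence $\|T(f)x\|^2\ge\delta e^{-\tau}\|x\|^2$ on a subspace of codimension at most $n+q$.

Let $D_r=\operatorname{diag}(1,r,\dots,r^{N-1})$, so that $D_rT=\sqrt k\,T(f)D_r$. Whenever $D_r\theta$ lies in that subspace,

$$\|T\theta\|^2\ge\|D_rT\theta\|^2\ge\delta k\,e^{-\tau}r^{2N}\|\theta\|^2.$$

The min-max principle gives the stated count.

## Appendix C
## Proof of Lemma 3

We use Gaussian concentration and Talagrand's inequality for bounded independent variables [9]. In either case, a convex function $\Phi(u)$ that is $\Lambda$-Lipschitz in the Euclidean norm satisfies

$$\Pr\{|\Phi-\mathrm E\Phi|>\tau\}\le Ce^{-c\tau^2/\Lambda^2}.\tag{9}$$

The functions below are mean-square limits of their restrictions to finitely many coordinates, so (9) applies to them. We also use

$$\int_0^{2\pi k}|F(x+\mathrm it)|^2dx\le2\pi\|u\|^2,\qquad\mathrm E|F(x+\mathrm it)|^2\le C\quad(t\ge1/16),\tag{10}$$

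where the first inequality is applied to differences of inputs.

Let $M_j$ be the supremum of $|F|$ on the $1/8$-neighborhood of $\mathcal C_j$. Let $M_j'$ be the maximum of $|F(x+\mathrm i)|$ over $\pi j\le x\le\pi(j+1)$. Define

$$L_j=1+\log^+M_j+\log^+(1/M_j').$$

Put $R=\lceil\log k\rceil$. A *window* is a set of at most $R$ consecutive indices.

*Step 1: Cells on which $F$ is large.* For a window $W$, let $\Omega$ be the $3/16$-neighborhood of the union of its cells. The mean value inequality gives

$$\sum_{j\in W}M_j^2\le C\|F\|_{L^2(\Omega)}^2.$$

By (10), $\|F\|_{L^2(\Omega)}$ is a convex $C$-Lipschitz function of $u$ with mean at most $C\sqrt R$. By (9), $\sum_{j\in W}M_j^2\le CR$ outside an event of probability $Ck^{-4}$.

*Step 2: Cells on which $F$ is small.* Fix an integer $1\le D\le D_0=\lceil\sqrt{5R}\rceil$ and a set of $p\le R$ indices $j\in[0,k)$. For each of them, take the integers $a=Dj,\dots,Dj+D-1$. This gives $d=pD$ variables

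$$X_a=\operatorname{Re}F(\pi a/D+\mathrm i)=\sum_nu_nv_{n,a},\qquad v_{n,a}=k^{-1/2}e^{-n/k}\cos\frac{\pi an}{Dk}.$$

The cosines are orthogonal over $0\le n<2Dk$, with squared norms at least $Dk$. Hence

$$\sum_n(\xi^Tv_n)^2\ge e^{-4D}\|\xi\|^2\qquad(\xi\in\mathbb R^d).$$

Let $\delta=e^{-5D}$. If $\|\xi\|_\infty\le1/\delta$, then $|\xi^Tv_n|\le RD_0e^{5D_0}/\sqrt k$, which tends to zero. Near zero, the characteristic function of $u_0$ has modulus at most $e^{-x^2/4}$. Thus, for large $k$,

$$|\mathrm Ee^{\mathrm i\xi^TX}|\le\exp(-e^{-4D}\|\xi\|^2/4)\qquad(\|\xi\|_\infty\le1/\delta).$$

The function $\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi x}d\xi$ is nonnegative and exceeds $1/2$ on $[-1,1]$. Using it in each coordinate, as in Esseen's inequality, gives

$$\Pr\{\|X\|_\infty\le\delta\}\le(2\delta)^d\int_{\mathbb R^d}e^{-e^{-4D}\|\xi\|^2/4}d\xi=(4\sqrt\pi\,e^{-3D})^d\le e^{-pD^2}.$$

Take $p=\lceil5R/D^2\rceil$; if this exceeds $R$, the count below is automatic. A window has at most $2^R$ subsets, and $2^Re^{-5R}\le k^{-4}$. So, outside an event of probability $k^{-4}$, a window in $[0,k)$ has fewer than $5R/D^2$ indices with $M_j'\le e^{-5D}$.

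For $D=D_0$ this means that there are none, so the count holds for every larger $D$ as well. Since $M'_{-1-j}=M'_j=M'_{j+2k}$, a general window has at most twice this count.

*Step 3: Parts 1 and 2.* The failure probabilities in Steps 1 and 2 are summable over windows in a period, over $D$, and over $k$. Almost surely, for all large $k$, every window $W$ therefore satisfies

$$\#\{j\in W:L_j>\lambda\}\le CR/\lambda^2\qquad\text{for all }\lambda\ge1.$$

Thus the $i$th largest $L_j$ in a window is at most $C\sqrt{R/i}$. Summing, and splitting longer ranges into windows, shows that any $l$ consecutive indices satisfy

$$\frac1l\sum_jL_j^{3/2}\le C(1+R/l)^{3/4}.\tag{11}$$

On the $1/8$-neighborhood of $\mathcal C_j$, the function $h=L_j-\log|F|$ is nonnegative and superharmonic. It is at most $2L_j$ at some point $\zeta_0\in\mathcal C_j$. By the Riesz decomposition, $h$ dominates the sum of the Green functions with poles at the zeros of $F$.

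Each zero within distance $1/16$ of $\mathcal C_j$ contributes at least $c$ at $\zeta_0$, so there are at most $CL_j$ such zeros. Subtracting their Green functions from $h$ leaves a nonnegative function that is harmonic on the $1/16$-neighborhood. By Harnack's inequality, it is at most $CL_j$ on $\mathcal C_j$. Each Green function has bounded $L^{3/2}$ norm on a horizontal segment of $\mathcal C_j$. Therefore

$$\int_{\pi j}^{\pi(j+1)}|\ell_t|^{3/2}dx\le CL_j^{3/2}\qquad(1/4\le t\le Y).\tag{12}$$

Part 1 follows from the zero count and (11). Part 2 follows from (11), (12), and

$$p_\nu(x)\le C\sum_{n\ge0}4^{-n}\nu^{-1}\mathbf 1\{|x|\le2^n\nu\}.$$

*Step 4: Part 3.* By the semigroup property, it suffices to take $\nu=K\log k$. Let $\ell^\lambda=\max(\ell_t,-\lambda)$. Since $0\le\ell^\lambda-\ell_t\le\lambda^{-1/2}|\ell_t|^{3/2}$, part 2 gives

$$\|P_\nu(\ell^\lambda-\ell_t)\|_\infty\le C\lambda^{-1/2},$$

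with $C$ independent of $K\ge1$.

We next find the mean of $P_\nu\ell^\lambda$. With $\zeta=x+\mathrm it$,

$$\mathrm E|F(\zeta)|^2\to\frac1{2t},\qquad|\mathrm EF(\zeta)^2|=\frac1{k|1-e^{2\mathrm i\zeta/k}|}\le\frac C{\operatorname{dist}(x,\pi k\mathbb Z)}.$$

By the Lindeberg theorem, $F(\zeta)$ converges in distribution to a circular Gaussian variable $X$ of variance $1/(2t)$ as $k$ and this distance tend to infinity. The second moment bound in (10) then gives

$$\mathrm E\ell^\lambda(x)\to\mu_\lambda:=\mathrm E\max(\log|X|,-\lambda).$$

The expectations $\mathrm E\ell^\lambda(x)$ are uniformly bounded. The points within a fixed distance of $\pi k\mathbb Z$ carry mass $O(1/\nu)$ under any translate of $p_\nu$. Hence $\mathrm EP_\nu\ell^\lambda\to\mu_\lambda$ uniformly in $x$. Fix $\lambda$ so that $C\lambda^{-1/2}+|\mu_\lambda-\mu(t)|\le\eta/4$.

For the fluctuations, write $\max(\log v,-\lambda)=g_1(v)-g_2(v)$, where

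$$g_1(v)=(e^\lambda v-1)_+-\lambda,\qquad g_2(v)=(e^\lambda v-1)_+-\log^+(e^\lambda v).$$

Both functions are convex, nondecreasing, and $e^\lambda$-Lipschitz. The periodization of $p_\nu$ is at most $C/\nu$ for $\nu\le k$. By the Cauchy–Schwarz inequality and (10), each $P_\nu g_a(|F(\cdot+\mathrm it)|)(x)$ is a convex $Ce^\lambda\nu^{-1/2}$-Lipschitz function of $u$.

For large enough $K$, (9) now gives

$$\Pr\{|P_\nu\ell^\lambda(x)-\mathrm EP_\nu\ell^\lambda(x)|>\eta/4\}\le Ck^{-4}.$$

Apply this at the integers $x\in[0,2\pi k]$ and use the Borel–Cantelli lemma. Finally, $|p_\nu'|\le p_\nu/\nu$ and part 2 give $\|(P_\nu\ell_t)'\|_\infty\le C/\nu\to0$. This extends the bound to all $x$.

*Step 5: Part 4.* Since $Y$ is arbitrary, part 3 gives $\langle\ell_t\rangle\to\mu(t)$ for all rational $t\ge1/4$. Jensen's formula reads

$$\langle\ell_t\rangle-\langle\ell_{t'}\rangle=\frac1k\int_t^{t'}n_k(\tau)\,d\tau .$$

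As $n_k$ is monotone, $n_k(t)/k\to-\mu'(t)=1/(2t)$ for every $t>1/4$.

## Appendix D
## Proof of Lemma 4

Assume $\phi\not\equiv0$. Let $\kappa=\pm1$ according to the case, $\Delta=t_2-t_1=\epsilon/2$, and $P=P_\Delta$. For $a=1,2$, let $\phi_a(x)$ and $\psi_a(x)$ be the moduli of $\phi$ and $\psi$ at $e^{\mathrm i(x+\mathrm it_a)/k}$.

Apply the Poisson inequality to $z^{-d'}\psi$ inside the larger circle, and to $z^{-d}\phi$ outside the smaller circle. This gives

$$\log\psi_2\le P\log\psi_1-\frac{d'\Delta}k,\qquad\log\phi_1\le P\log\phi_2+\frac{d\Delta}k.\tag{13}$$

For a constant $\lambda\ge1$ to be chosen, set

$$h_1=\max(\kappa\ell_{t_1},-\lambda),\qquad h_2=\max(-\kappa\ell_{t_2},-\lambda),\qquad\omega'=e^\lambda\omega.$$

In both cases, the hypothesis implies, almost everywhere,

$$\psi_1\le e^{h_1}(\phi_1+\omega'),\qquad\phi_2\le e^{h_2}(\psi_2+\omega').\tag{14}$$

A round trip between the circles by (13) and (14) adds to $\log\phi_1$ the continuous function

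$$V=-\kappa\Delta+P^2h_1+Ph_2 .$$

*Step 1: Local averages of $V$ are negative.* Define $\eta$ by

$$-7\eta=\kappa\big(\mu(t_1)-\mu(t_2)-\Delta\big)=\kappa\Big(\frac12\log\frac{t_2}{t_1}-\Delta\Big).$$

Then $\eta>0$ in both cases, because $\log(1+\epsilon)<\epsilon<-\log(1-\epsilon)$.

Truncation at $-\lambda$ increases $\pm\ell_t$ by at most $\lambda^{-1/2}|\ell_t|^{3/2}$. By parts 2 and 3 of Lemma 3, we can therefore fix $\lambda$ and $K$ so that, for large $k$ and $\nu\ge K\log k$,

$$P_\nu h_1\le\kappa\mu(t_1)+2\eta,\qquad P_\nu h_2\le-\kappa\mu(t_2)+2\eta.$$

With $Q=\lceil K\log k/\Delta\rceil$, it follows that $P^{2Q}V\le-3\eta$ everywhere.

*Step 2: A comparison function.* Let $v$ be $\sum_{n<Q}P^{2n}V$ minus its minimum. Then $v\ge0$ and

$$P^2v+V=v+P^{2Q}V\le v-3\eta.\tag{15}$$

We have $|h_a|\le|\ell_{t_a}|$, and $p_\nu\le p_1/\nu$ for $\nu\le1$. Part 2 of Lemma 3 and Jensen's inequality thus give

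$$\|P^nh_a\|_\infty\le C\Big(1+\frac{\log k}n\Big)^{1/2}\qquad(n\ge1).$$

Summing over $n\le2Q$ yields

$$\|v\|_\infty+\|Ph_1\|_\infty\le C\log k.\tag{16}$$

*Step 3: The comparison.* Let $\tau=\max(\log\phi_1-v)$, and suppose that

$$\tau\ge\log(\omega'/\eta)+d'\Delta/k+\|Ph_1\|_\infty.\tag{17}$$

Then $\phi_1+\omega'\le(1+\eta)e^{\tau+v}\le e^{\tau+v+\eta}$. The first inequalities in (13) and (14) give

$$\log\psi_2\le g:=\tau+Pv+Ph_1+\eta-d'\Delta/k .$$

By (17), $g\ge\log(\omega'/\eta)$, so $\psi_2+\omega'\le e^{g+\eta}$. The second inequalities in (13) and (14), followed by (15), give

$$\log\phi_1\le Pg+\eta+Ph_2+\frac{d\Delta}k=\tau+P^2v+V+2\eta\le\tau+v-\eta .$$

This contradicts the definition of $\tau$. Hence (17) fails, and (16) gives $\max\phi_1\le\omega k^Ce^{d'\Delta/k}$. Parseval's identity on the larger circle gives $\|\phi\|\le e^{dt_1/k}\max\phi_1$, which completes the proof.
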